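# How Wrong May Pseudo-Labels Be? A Three-Quarters Law for Instance Credibility Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-taught few-shot learners label their own training data and must then find their own mistakes. Instance Credibility Inference (ICI) does so by regressing one-hot pseudo-labels on features with ℓ₁-penalized incidental parameters. Its guarantee needs an irrepresentability condition, which can fail at every fixed error rate even for Gaussian classes. We ask how many feature-dependent errors the incidental parameters can absorb, and which convex penalty absorbs the most. When the true labels are nearly linear in the features, we find the exact worst-case threshold of ICI in terms of the class distribution. For centrally symmetric classes with a density, the critical accuracy is 3/4, whatever the dimension, and no procedure does better over all symmetric classes. For log-concave classes the sharp constant is 0.853…. We then show that keeping the corrected labels in the probability simplex is optimal among convex penalties on every noiseless dataset. For Gaussian classes, this variant only needs the true label to lead every other pseudo-label in its class by a margin δ. The required ratio of sample size to dimension is $\exp\{(1+o(1))/(\pi\delta^2)\}$, and the constant $1/\pi$ is optimal.

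## 1 Introduction

A classifier trained on one or five examples per class makes many mistakes. If its predictions on unlabeled data are used for further training, the wrong ones must be detected. Wang, Zhang, Yao and Fu [1] proposed ICI for this purpose. Each instance receives an incidental parameter that can amend its pseudo-label, and an instance is trusted when this parameter vanishes along the regularization path. They prove identifiability under restricted eigenvalue, irrepresentability and large error conditions.

These conditions do not say how good the initial classifier must be. The authors of [1] suggest that no particular accuracy is needed, and leave its influence open. The difficulty is that a linear classifier does not err at random. Its mistakes fill a half-space, so they all pull the regression in the same direction.

We therefore ask: *how large a fraction of each class may be mislabeled, in an arbitrary pattern, and which penalty makes this fraction largest?*

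For general regression there is no distribution-free answer, because a few heavy-tailed points can overturn an ℓ₁ fit. One-hot labels have more structure. Within one class and one column of the label matrix, **all errors have the same sign**. A symmetric class then protects itself, since the pull of a mislabeled tail is cancelled by the opposite tail.

**Contributions.**

(i) We introduce the *balance level* of a distribution. ICI corrects every error pattern whose rate in each class is below this level, from a number of samples linear in the dimension (Theorem 2).

(ii) Linear classifiers show that this threshold is exact (Theorem 3). It is 1/4 for symmetric classes with a density, and at least 0.1469… for log-concave classes (Proposition 1).

(iii) We identify the best convex penalty (Proposition 4). For Gaussian classes it replaces the three-quarters requirement by plurality, and we find its sharp sample-size exponent (Theorem 5).

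## 2 Related work

### 2.1 Incidental parameters

The recovery theorems for ICI [1] and its successor SPR [2] assume irrepresentability. Knockoffs-SPR [3] controls a false selection rate, but does not determine a tolerable error rate. We use the known equivalence between ℓ₁-penalized mean shifts and Huber regression [4]. That thresholding a Lasso solution can recover signs without irrepresentability is also known [5].

### 2.2 Robust regression

Ellis and Morgenthaler [6] relate the breakdown of ℓ₁ regression to leverage. The value 1/4 is classical in that literature for one uniformly distributed covariate. For centered Gaussian designs and arbitrary corruptions, the sharp threshold is 0.239… [7], [8], [9]. These thresholds depend on the design, and can be arbitrarily small for symmetric designs. Our deterministic argument is a one-sided version of the null space argument in these works. The new point is its exact evaluation for every class distribution.

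### 2.3 Learning with noisy labels

Ghosh *et al.* [10] showed that the absolute loss on probability vectors tolerates class-conditional noise under a plurality condition. Our simplex penalty is this loss, but our errors may be deterministic functions of the features. Davis *et al.* [11] cluster two Gaussians with unknown covariance by a non-convex iteration from a warm start. Our Gaussian example is the noiseless case of their canonical model.

### 2.4 Linear programs over random polytopes

For two classes, the limit of our simplex program has the form of PhaseMax [12] with all magnitudes equal to one. The logarithmic scale in Theorem 5 comes from the inradius $\sqrt{2\log(n/d)}$ of a Gaussian polytope. Montanari *et al.* [13] estimate this radius sharply and analyze a related linear program.

## 3 Methodology

### 3.1 Problem formulation

There are $n$ instances and $c$ classes. Class $k$ has index set $\mathcal I_k$ of size $n_k\ge m$. Given the classes, the features $x_i\in\mathbb R^d$ are independent, and those of class $k$ have a law $D_k$ with finite second moments.

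Let $X$ be the feature matrix, $V$ its column space, and $H$ the orthogonal projection onto $V$. Let $Y^*$ and $Y$ be the $n\times c$ one-hot matrices of true labels and pseudo-labels. The pseudo-labels may depend on the data in any way. For any $\beta^*$, write

$$Y=X\beta^*+\gamma^*+E,\qquad \gamma^*=Y-Y^*,\qquad \sigma=\|E\|_F/\sqrt{nc}.$$

This is the model of [1], with no distributional assumption on $E$. ICI computes

$$\hat\gamma(\lambda)\in\operatorname*{argmin}_\gamma\ \tfrac12\|(I-H)(Y-\gamma)\|_F^2+\lambda R(\gamma),\qquad\lambda>0. \tag{1}$$

Unless stated otherwise, $R(\gamma)=\|\gamma\|_1$, as in the theory of [1]. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. All results hold for every choice of minimizer.

Instance $i$ is *trusted* at λ if the row $\hat\gamma_i(\lambda)$ is zero. ICI ranks instances by increasing $\Lambda_i=\inf\{\lambda:\hat\gamma_i(\lambda)=0\}$. The *corrected label* is the position of the largest entry of $Y_i-\hat\gamma_i$. The quantity $\|\hat\gamma-\gamma^*\|_1$ bounds both the number of trusted wrong instances and the number of false corrected labels.

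### 3.2 The balance level

For a real random variable $F$, let $q_F$ be its non-increasing quantile function on $(0,1)$. Define

$$W_F(p)=2\int_p^{p+1/2}q_F(t)\,dt-\mathbb EF,\qquad 0\le p\le\tfrac12 .$$

In words, discard the top fraction $p$ of the class, take the next half, and compare its mean with the class mean. The function $W_F$ is continuous and non-increasing, and $W_F(0)\ge0$. Adding a constant to $F$ does not change it.

The **balance level** $p(D)$ is the largest $p$ such that $W_F(p)\ge0$ for every linear function $F=\theta^\top x$ of $x\sim D$.

**Proposition 1.**

1. *If $D$ is symmetric about its mean, then $p(D)\ge1/4$.*
2. *If some linear function has no atoms under $D$, then $p(D)\le1/4$.*
3. *If $D$ is log-concave, then $p(D)\ge p_0=0.1469\ldots$, the root of $p\log p=(p+\frac12)\log(p+\frac12)$. The exponential law attains equality.*

### 3.3 Extension to other penalties

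Call $R$ *admissible* if $R(\gamma)=\sum_i r_{y_i}(\gamma_i)$, where $y_i$ is the pseudo-label, each $r_j:\mathbb R^c\to\mathbb R\cup\{\infty\}$ is closed and convex, and

$$r_j(0)=0,\qquad r_j(e_j-e_k)=2\quad(k\ne j).$$

Thus all changes of label cost the same. After rescaling λ, this includes both penalties proposed in [1]. It also includes the **simplex penalty**

$$R_{\rm s}(\gamma)=\begin{cases}\|\gamma\|_1&\text{if every row of }Y-\gamma\text{ is a probability vector},\\ \infty&\text{otherwise.}\end{cases}$$

With $P=Y-\gamma$, its finite values equal $2(n-\langle Y,P\rangle)$. So (1) remains a convex quadratic program.

## 4 Identifiability of ICI

Fix $\epsilon,\delta>0$ and $\kappa\in(0,1]$. We use two assumptions on each class $k$.

**(A1: Balance)** $\ \epsilon+\delta\le p(D_k)$.

**(A2: Spread)** Every linear function $F$ of $x\sim D_k$ satisfies $q_F(t)-q_F(t+\frac12)\ge\kappa\,\mathrm{sd}(F)$ for almost all $t\in(0,\frac12)$.

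Put $\eta=\kappa\delta/2$ and $\Sigma_k=\mathbb E_{D_k}xx^\top$. Let $L\ge1$ bound $(x_i^\top\Sigma_k^\dagger x_i)^{1/2}$ for all $k$ and $i\in\mathcal I_k$.

**Theorem 2 (Identifiability below the balance level).** *Assume A1 and A2. With probability at least*

$$1-\frac{208\,c\,(d+1/\epsilon)}{m\eta^2},$$

*the following hold for all $\lambda>0$ and all $Y$ with at most $\epsilon n_k$ errors in each class $k$.*

1. $\|\hat\gamma-\gamma^*\|_1\le 3nc(\sigma+\lambda)/\eta$.
2. $\|\hat\gamma-\gamma^*\|_\infty\le 3Ln(\|E\|_\infty+\lambda)/(m\eta)$. *If this bound is below $1/2$, then rounding $\hat\gamma(\lambda)$ gives exactly $\gamma^*$, and every wrong instance has $\Lambda_i\geq\lambda$.*
3. *If $c=2$ and $V$ contains the constant vector, at least $n(\eta/2-\sigma^2/\lambda^2)$ instances are trusted.*

*Remark.* A2 affects the sample size and the sensitivity to noise, but not the threshold. It holds for some κ whenever each class has a density on its affine hull, since thin slabs then have uniformly small probability. For log-concave classes it holds with $\kappa=1/2$, because a log-concave density of unit variance is at most one [14].

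In particular, for $E=0$ and small λ, all labels are corrected. For two classes, the first $\eta n/2$ instances in the ranking are then all correct.

To show sharpness we use a two-class **mirror model**. Let the classes $s_i=\pm1$ be independent uniform signs, let $w_i\sim D$ independently on $\mathbb R^{d-2}$, and set

$$x_i=(1,\ s_i,\ s_iw_i).$$

We may take $E=0$, and both classes have balance level $p(D)$. The rule $\operatorname{sign}(\tau s_i-\theta^\top s_iw_i)$ is a linear classifier. It errs exactly when $\theta^\top w_i>\tau$.

**Theorem 3 (Sharpness).** *Fix $d$. In parts 1 and 2, let $n\to\infty$.*

1. *Let $D$ have a density and let $p(D)<\epsilon<1/2$. There are $a>0$ and a linear classifier with error rate ε in each class such that, with probability tending to one, for every λ at least $an$ wrong instances satisfy $\hat\gamma_{ij}\gamma^*_{ij}\le0$ for $j=1,2$. For symmetric $D$, every direction $\theta\neq0$ gives such a classifier.*
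2. *If moreover $D=N(0,I)$, there is $a'>0$ such that, for each $\lambda>0$, with probability tending to one the trusted set is non-empty and at least a fraction $a'$ of it is wrong.*
3. *There are two models with symmetric classes, $\kappa=1$, $E=0$ and error rate $1/4$ in each class, such that every procedure mislabels an expected fraction at least $1/4$ in one of them.*

In part 1, ICI does not move these labels toward the truth at any point of the path. Together, Proposition 1 and Theorems 2 and 3 give the **three-quarters law**. For symmetric classes with a density, accuracy above 3/4 in each class suffices, and a linear classifier with lower accuracy can defeat ICI.

## 5 Identifiability with the simplex penalty

By Theorem 3(3), symmetry alone allows no improvement. On a particular distribution, however, another penalty may do better. Let $\Gamma=\{\gamma:(I-H)(Y-\gamma)=0\}$.

**Proposition 4 (The best convex penalty).** *Let $E=0$ and let $R$ be admissible. If $\gamma^*$ is the unique minimizer of $R$ on Γ, then it is the unique minimizer of $R_{\rm s}$ on Γ, and the path of $R_{\rm s}$ tends to $\gamma^*$ as $\lambda\to0$. If $\gamma^*$ does not minimize $R_{\rm s}$ on Γ, then it lies outside the closure of the path of $R$.*

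Say that $Y$ has *plurality margin* $\delta\in(0,1]$ if

$$\sum_{i\in\mathcal I_k}(Y_{ik}-Y_{ij})\ge\delta n_k\qquad\text{for all }j\ne k .$$

**Theorem 5 (Plurality suffices).** *For each $\xi\in(0,1)$ there are $C_\xi,\delta_\xi>0$ with the following properties.*

1. *Let the classes be Gaussian, with arbitrary means and possibly singular covariances. Suppose that*
$$m\ge Ad,\qquad A=C_\xi\exp\frac{1+\xi}{\pi\delta^2}.$$
*With probability at least $1-6ce^{-m/A}$, for all λ and all $Y$ with plurality margin δ, the simplex penalty gives*
$$\|\hat\gamma-\gamma^*\|_1\le A\,nc\,(\lambda+\sigma^2/\lambda).$$
2. *Fix $\delta\le\delta_\xi$. In the mirror model with $D=N(0,I)$, use the linear classifier above with error rate $(1-\delta)/2$. Let $d\to\infty$ with*
$$d\le n\le d\exp\frac{1-\xi}{\pi\delta^2}.$$
*With probability tending to one, no admissible penalty has $\gamma^*$ in the closure of its path.*

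*Remark.* For two Gaussian classes and large $n/d$, the best convex penalty therefore has critical accuracy

$$\frac12+\frac{1+o(1)}{2\sqrt{\pi\log(n/d)}},$$

while the ℓ₁ penalty stays at 3/4. For $c$ classes, part 1 allows accuracy close to $1/c$. Plurality cannot be reversed: if $E=0$ and label $j$ outnumbers label $k$ in class $k$, relabeling the whole class as $j$ lowers every admissible penalty.

All proofs are in the Appendix.

## 6 Discussion

**Irrepresentability fails at every fixed error rate.** Take the Gaussian mirror model with $d$ fixed, $\theta=e_1$, and any error rate in $(0,\frac12)$. Let $S$ be the wrong set. Condition C2 of [1] requires absolute row sums below one in

$$(I-H)_{S^cS}\big((I-H)_{SS}\big)^{-1}=-X_{S^c}(X_{S^c}^\top X_{S^c})^{-1}X_S^\top .$$

Apply this matrix to $(s_i)_{i\in S}$. Up to signs, the result lists the values on $S^c$ of the linear function $g$ of $(1,s,w)$ defined by

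$$\sum_{S^c}g_i\,(1,s_i,w_i)=\sum_S(1,s_i,w_i).$$

The coefficients of $g$ converge. The limiting slope in $w$ is nonzero, because $w_1$ has different means on $S$ and $S^c$. Hence $\max_{S^c}|g_i|\to\infty$ and C2 fails. Theorem 2 covers this model at every error rate below 1/4.

**Influence of the penalty.** For $c\ge3$, the row-wise ℓ₂ penalty has no positive threshold valid for all symmetric classes. Let the features be the class indicators and one symmetric coordinate $z$ that vanishes outside class 1. Mislabel the tail $z>\tau$ as class 2 and the tail $z<-\tau$ as class 3.

Add $hz_i(e_2-e_3)$ to the true labels, with $h>0$ small. To first order, this costs $\sqrt2h|z_i|$ on correct instances and saves $h|z_i|/\sqrt2$ on wrong ones. So for large samples, $\gamma^*$ is not a minimizer on Γ once the tails carry more than two thirds of $\mathbb E|z|$. Their probability can be arbitrarily small.

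**Scope.** The results concern one pass of linear ICI on independent features. They do not cover the retraining loop, the logistic variant, or a data-dependent dimension reduction. The bounds are informative when σ is small, and their constants require more samples than a standard few-shot episode contains. The lower bound on the number of trusted instances is proved only for two classes. The experiments in [1] measure improvement rather than recovery, so they do not conflict with Theorem 3.

## 7 Conclusion

The worst-case error rate that ICI can correct is the balance level of the classes. For symmetric classes with a density, this means an accuracy of three quarters. Keeping the corrected labels in the simplex is the best convex modification, and for Gaussian classes it lowers the requirement to plurality.

## Appendix A: Proof of Proposition 1

Since $q_{-F}(t)=-q_F(1-t)$ almost everywhere,

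$$W_{-F}(p)=-W_F(\tfrac12-p).$$

If $F$ is symmetric about its mean, then $W_{-F}=W_F$, so $W_F(1/4)=0$. This gives part 1. If $F$ has no atoms, $W_F$ is strictly decreasing. Then $W_F(p)\ge0\ge W_F(\frac12-p)$ forces $p\le1/4$, which gives part 2.

For part 3 we compare with the exponential law, in the spirit of [15]. Let $\chi=1$ on $[p_0,p_0+\frac12]$ and $\chi=-1$ elsewhere in $(0,1)$. Then $W_F(p_0)=\int\chi q_F$. Also $\int\chi=0$, and the equation for $p_0$ says that $\int\chi(t)\log t\,dt=0$.

A log-concave $F$ has a log-concave survival function. Hence $q_F(t)=\psi(-\log t)$ with ψ concave. Let ℓ be the affine function that agrees with ψ at $-\log p_0$ and $-\log(p_0+\frac12)$. Then $\psi-\ell$ is non-negative between these points and non-positive outside them. Therefore

$$W_F(p_0)=\int_0^1\chi(t)\,(\psi-\ell)(-\log t)\,dt\ge0 .$$

For exponential $F$, ψ is affine, so $W_F(p_0)=0$. Since $W_F$ is strictly decreasing, the bound is attained. ∎

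## Appendix B: Proof of Theorem 2

We first record the optimality conditions for the ℓ₁ penalty. Problem (1) splits over columns. For a column $y$ of $Y$, with solution $\hat g$, put $u=(I-H)(y-\hat g)/\lambda$. Then

$$u\perp V,\qquad u\in\partial\|\hat g\|_1 . \tag{2}$$

Thus $u$ is the projection of $y/\lambda$ onto $V^\perp\cap[-1,1]^n$. If $c=2$ and $V$ contains the constants, the two columns therefore have opposite vectors $u$.

**Proposition 6.** *Suppose that for every $k$, every $f\in V$, and every $B\subseteq\mathcal I_k$ with $|B|\le\epsilon n_k$,*

$$\sum_{\mathcal I_k\setminus B}|f_i|-\sum_Bf_i\ \ge\ \eta\max\Big\{\sum_{\mathcal I_k}|f_i|,\ \frac mL\max_{\mathcal I_k}|f_i|\Big\}. \tag{3}$$

*Then all conclusions of Theorem 2 hold.*

*Proof.* Let $y,g,e,\beta$ be corresponding columns of $Y,\gamma^*,E,\beta^*$, and let $S$ be the support of $g$. Within each class, the nonzero entries of $g$ are all $1$ or all $-1$. Apply (3) to $f$ or $-f$ accordingly, and sum over classes:

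$$\sum_{S^c}|f_i|-\langle g,f\rangle\ge\eta\max\{\|f\|_1,\ (m/L)\|f\|_\infty\}\qquad(f\in V). \tag{4}$$

The left side is at most $\|g-f\|_1-\|g\|_1$.

Now take $f=H(y-\hat g)-X\beta$. It minimizes $\sum_i\rho_\lambda(g_i+e_i-f_i)$ over $V$, where the Huber loss satisfies $|r|-\lambda/2\le\rho_\lambda(r)/\lambda\le|r|$. Comparing with $f=0$ gives

$$\|g-f\|_1-\|g\|_1\le2\|e\|_1+\lambda n/2 .$$

Together with (4), this bounds $\|f\|_1$ and $\|f\|_\infty$. Moreover,

$$\hat g-g=e-f-\lambda u. \tag{5}$$

Parts 1 and 2 follow from $\|u\|_\infty\le1$, $\eta\le1$ and $\|E\|_1\le nc\sigma$. The claim about $\Lambda_i$ holds because the bound in part 2 increases with λ.

For part 3, choose the column with $\|e\|_2^2\le n\sigma^2$. By (4), $\langle g,f\rangle\le(1-\eta)\sum_{S^c}|f_i|$ for all $f\in V$. Hence no $f\in V$ strictly separates $V^\perp$ from the compact convex set

$$\{v:\ v_S=g_S,\ \|v_{S^c}\|_\infty\le1-\eta\}.$$

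So this set contains some $u^0\perp V$. Since $|S|\le n/2$, we have $\|u^0\|_2^2\le n(1-\eta/2)$.

Monotonicity of the subdifferential and (5) give

$$0\le\langle u-u^0,\hat g-g\rangle=\langle u-u^0,e-\lambda u\rangle .$$

Thus $u$ lies in the ball with diameter $[u^0,e/\lambda]$, and

$$\|u\|_2^2\le\|u^0\|_2^2+\|e\|_2^2/\lambda^2\le n(1-\eta/2+\sigma^2/\lambda^2).$$

Every untrusted instance has $|u_i|=1$, which proves part 3. ∎

**Lemma 7.** *Under A1 and A2, every linear function $F$ of $x\sim D_k$ satisfies*

$$M(F):=\mathbb E|F|-2\int_0^\epsilon (q_F)_+\ \ge\ 2\sqrt2\,\eta\,(\mathbb EF^2)^{1/2}.$$

*Proof.* Write $q=q_F$ and $p=\epsilon+\delta$. Since $|q|=2q_+-q$,

$$M(F)=2\int_\epsilon^1q_+-\mathbb EF\ \geq\ -\mathbb EF .$$

By A1, $\mathbb EF\le2\int_p^{p+1/2}q\le q(p)$. Therefore

$$M(F)\ge2\int_\epsilon^{p+1/2}q-2\int_p^{p+1/2}q\ge2\delta\,\mathbb EF .$$

By A1 and A2,

$$M(F)\ge W_F(\epsilon)-W_F(p)=2\int_\epsilon^p\big(q(t)-q(t+\tfrac12)\big)dt\ge2\delta\kappa\,\mathrm{sd}(F).$$

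As $2\delta\le1$, these three bounds give $M(F)\ge2\delta\kappa\max\{|\mathbb EF|,\mathrm{sd}(F)\}$. The claim follows. ∎

*Proof of Theorem 2.* We verify (3) for a fixed class $k$. Almost surely its samples lie in the range of $\Sigma_k$. Whitening on this range, we may assume that $\mathbb Exx^\top=I$ in dimension at most $d$. By homogeneity, it suffices to treat $f_i=\theta^\top x_i$ with $\|\theta\|_2=1$. Then $|f_i|\le L$.

Let $\mathbb E_k$ denote the sample average over the class, and define

$$Z_1=\sup_{\|\theta\|_2\le1}\big|(\mathbb E_k-\mathbb E)|\theta^\top x|\big|,\qquad Z_2=\sup_{\substack{\|\theta\|_2\le1\\0\le\tau\le\epsilon^{-1/2}}}\big|(\mathbb E_k-\mathbb E)(\theta^\top x-\tau)_+\big| .$$

Symmetrization and the contraction inequality [17, Theorem 4.12] each cost a factor two in $L^2$. They give

$$\|Z_1\|_{L^2}\le4\sqrt{d/m},\qquad \|Z_2\|_{L^2}\le4(\sqrt d+\epsilon^{-1/2})/\sqrt m .$$

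By Markov's inequality, $Z_1+2Z_2\le\eta$ except with probability $208(d+1/\epsilon)/(m\eta^2)$.

Let $F=\theta^\top x$ and $\tau=q_F(\epsilon)_+$. Then $\tau\le\epsilon^{-1/2}$, because $\mathbb EF^2=1$. As in [16],

$$\int_0^\epsilon(q_F)_+=\epsilon\tau+\mathbb E(F-\tau)_+,\qquad \frac1{n_k}\sum_B(f_i)_+\le\epsilon\tau+\mathbb E_k(F-\tau)_+ .$$

The left side of (3) equals $\sum_{\mathcal I_k}|f_i|-2\sum_B(f_i)_+$. By Lemma 7, it is at least

$$n_k\big(M(F)-Z_1-2Z_2\big)\ge1.8\,\eta n_k .$$

Since $\mathbb E_k|F|\le1+\eta\le5/4$, inequality (3) holds. A union bound over classes and Proposition 6 finish the proof. ∎

## Appendix C: Proof of Theorem 3

*Part 1.* Choose θ with $W_{\theta^\top w}(\epsilon)=-4\zeta<0$. For symmetric $D$, every $\theta\ne0$ qualifies by Appendix A. Let $q$ be the quantile function of $\theta^\top w$. Set $\tau=q(\epsilon)$ and $F=\theta^\top w-q(\epsilon+\frac12)$. Then $F\ge0$ on wrong instances, and

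$$\mathbb E\big[F\,1_{\rm wrong}-|F|\,1_{\rm correct}\big]=-W_F(\epsilon)=4\zeta .$$

Let $S$ be the wrong set. With probability tending to one,

$$\sum_SF_i-\sum_{S^c}|F_i|\ge2\zeta n,\qquad\sum_iF_i^2\le2n\,\mathbb EF^2 .$$

This event does not involve λ.

Let $u$ be the vector (2) for the column of class $s=1$, and put $v_i=-s_iu_i$. In that column $\gamma^*$ equals $-s_i$ on $S$. By (2), every $i$ in $B=\{i\in S:v_i<1\}$ satisfies $\hat\gamma_{ij}\gamma^*_{ij}\le0$ for both $j$. Since $(s_iF_i)_i\in V$,

$$0=\sum_iv_iF_i\ge2\zeta n-2\sum_BF_i .$$

Cauchy–Schwarz now gives $|B|\ge an$ with $a=\zeta^2/(2\mathbb EF^2)$.

*Part 2.* Take $\theta=e_1$, so that $\tau>0$, and fix λ. Write φ and Φ for the standard normal density and distribution function. After multiplication by $s$, the regression residual is $\frac12\operatorname{sign}(\tau-w_1)-g$, where $g$ ranges over linear functions of $(1,s,w)$.

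First minimize the population Huber risk over $g=\alpha-bw_1$, and call the residual $r(w_1)$. Its truncation to $[-\lambda,\lambda]$ is orthogonal to $1$ and $w_1$. By independence, it is orthogonal to the other regressors too. So this $g$ is a global minimizer.

A nonzero function orthogonal to $1$ and $w_1$ changes sign at least twice. The function $r$ has slope $b$ and one downward jump at τ. Hence $b>0$, and $r$ has zeros $w_-<\tau<w_+$.

The loss is quadratic near these zeros, so the population minimizer is unique. The empirical minimizers converge to it by convexity and the law of large numbers. Uniform convergence over intersections of boundedly many half-spaces then identifies the limiting frequencies below.

Put $\ell=\lambda/b$ and $\omega=\max\{\tau,w_+-\ell\}$. The frequency of $B$ tends to $\Phi(-\omega)$. By part 1, $\omega\le T:=\Phi^{-1}(1-a)$.

Trusted wrong instances correspond to $w_1\in[\omega,w_++\ell]$. This interval has length at least ℓ, so its probability is at least $\varphi(T+1)\min\{\ell,1\}$. Trusted correct instances lie in an interval of length $2\ell$, whose probability is at most $\min\{\ell,1\}$. We may therefore take $a'=\varphi(T+1)/2$, which does not depend on λ.

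*Part 3.* Let $x=(1,s,s')$ with independent uniform signs $s,s'$. Let the pseudo-label be $s$ or $s'$ according to a fair coin. The true class is $s$ in the first model and $s'$ in the second.

Both models have the stated properties and the same law of $(X,Y)$. Their true labels differ with probability $1/2$. Hence the two expected error rates of any procedure sum to at least $1/2$. ∎

## Appendix D: Proofs of Proposition 4 and Theorem 5

*Proof of Proposition 4.* For a probability vector $P_i$, Jensen's inequality gives

$$r_j(e_j-P_i)\le\sum_kP_{ik}\,r_j(e_j-e_k)=2(1-P_{ij}).$$

Thus $R\le R_{\rm s}$, with equality at $\gamma^*$. This transfers unique minimality from $R$ to $R_{\rm s}$.

The path of $R_{\rm s}$ stays in a compact set. Comparison with $\gamma^*$ in (1) shows that its limit points as $\lambda\to0$ lie in Γ and have penalty at most $R_{\rm s}(\gamma^*)$. Convergence follows.

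Finally, suppose $\gamma'\in\Gamma$ has $R_{\rm s}(\gamma')<R_{\rm s}(\gamma^*)$. Along the whole path of $R$,

$$R(\hat\gamma)\le R(\gamma')\le R_{\rm s}(\gamma')<R(\gamma^*).$$

Sublevel sets of $R$ are closed, which gives the last claim. ∎

We use Gaussian concentration and two other published inequalities.

**(Relative deviation [18].)** For $n\geq d+1$ independent samples in $\mathbb R^d$, the probability that some half-space of mass $v$ contains fewer than $vn/2$ samples is at most $4(2en/(d+1))^{d+1}e^{-nv/16}$.

**(Gaussian comparison [19].)** Let $G\in\mathbb R^{n\times l}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^l$ be standard Gaussian. For a compact set $U$ of unit vectors and a continuous ψ,

$$\mathbb E\min_{u\in U}\big[\|G^\top u\|_2+\psi(u)\big]\ge\mathbb E\|g'\|_2+\mathbb E\min_{u\in U}\big[g^\top u+\psi(u)\big].$$

Using the first to control a random convex hull follows the ε-net approach of [20]. Below, $\mu=\sqrt{2/\pi}$.

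*Proof of Theorem 5, part 1.* Set

$$h=\xi/30,\qquad r=(1+10h)\mu/\delta,\qquad v=\Phi(-r).$$

Then $r^2/2\le(1+7\xi/9)/(\pi\delta^2)$ and $1/v\le C(1+r)e^{r^2/2}$. By increasing $C_\xi$, we can make $A$ exceed any prescribed ξ-dependent multiple of $(\delta v)^{-1}\log(2/v)$, uniformly in δ.

In class $k$, write $x_i$ as an affine image of $z_i\sim N(0,I_d)$. Let bars and $\mathbb E_k$ denote sample averages over the class. Except with probability $6e^{-m/A}$, every unit vector $b$ satisfies

$$\|\bar z\|_2\le h\mu,\qquad\mathbb E_k|b^\top z|\le(1+h)\mu,\qquad\#\{i:b^\top z_i\le-r\}\ge vn_k/2. \tag{6}$$

Indeed, $\|\bar z\|_2$ and $\sup_b\mathbb E_k|b^\top z|$ are $n_k^{-1/2}$-Lipschitz functions of the sample. Their means are at most $\sqrt{d/n_k}$ and $\mu+4\sqrt{d/n_k}$. Gaussian concentration gives the first two bounds, and the relative deviation inequality gives the third. Assume (6) in every class.

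Let $P=Y-\hat\gamma$ and $N=(I-H)P$. Fix $j\ne k$. For $i\in\mathcal I_k$, write $a_i=P_{ij}\ge0$ and $\nu_i=N_{ij}$, and let $\|\nu\|_*^2=\mathbb E_k\nu^2$. Since $a-\nu$ is affine in $z$, there is $b\in\mathbb R^d$ with

$$a_i-\bar a=b^\top(z_i-\bar z)+(\nu_i-\bar\nu).$$

Average this over the instances with $b^\top z_i\le-r\|b\|_2$. Using $a_i\ge0$, (6) and Cauchy–Schwarz, we get

$$(1+9h)\mu\|b\|_2/\delta\le\bar a+\sqrt{2/v}\,\|\nu\|_* .$$

Put $\rho=\delta(1+2h)/(1+9h)$ and $K=1+\sqrt{2/v}$. Then $\delta-\rho\ge\xi\delta/6$, and

$$\mathbb E_k|a-\bar a|\le(1+2h)\mu\|b\|_2+\|\nu\|_*\le\rho\bar a+K\|\nu\|_* .$$

The numbers $\chi_i=Y_{ik}-Y_{ij}$ lie in $[-1,1]$ and have average at least δ. Hence

$$\mathbb E_k[\chi a]\ge\delta\bar a-\mathbb E_k|a-\bar a|\ge(\delta-\rho)\bar a-K\|\nu\|_* .$$

Multiply by $2n_k$ and sum over all $k$ and $j\ne k$. On class $k$ we have $Y_i^*-P_i=\sum_{j\ne k}P_{ij}(e_k-e_j)$, so

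$$R_{\rm s}(\hat\gamma)-R_{\rm s}(\gamma^*)=2\langle Y,Y^*-P\rangle\ge(\delta-\rho)\|P-Y^*\|_1-2K\sqrt{nc}\,\|N\|_F .$$

Comparing $\hat\gamma$ with $\gamma^*$ in (1) yields

$$\begin{aligned}\lambda(\delta-\rho)\|\hat\gamma-\gamma^*\|_1&\le\tfrac12nc\sigma^2+2\lambda K\sqrt{nc}\,\|N\|_F-\tfrac12\|N\|_F^2\\&\le nc\big(\tfrac12\sigma^2+2K^2\lambda^2\big).\end{aligned}$$

The choice of $A$ gives the claim. ∎

*Proof of Theorem 5, part 2.* Take $\theta=e_1$ and write $w_i=(w_{i1},w_i')$. Let $G$ have rows $w_i'\in\mathbb R^{d-3}$. Set

$$r=(1-\xi/4)\mu/\delta,\qquad\zeta=\xi\mu/8 .$$

We first find $b$ with $\|b\|_2\le\zeta$ such that

$$F_i:=r+w_{i1}+b^\top w_i'\ge0\qquad\text{for all }i. \tag{7}$$

By the minimax theorem, it suffices that

$$\Psi:=\min_{u\ge0,\ \|u\|_2=1}\Big[\zeta\|G^\top u\|_2+\sum_iu_i(r+w_{i1})\Big]>0 .$$

Apply Gaussian comparison conditionally on $(w_{i1})$, and use $u^\top y\ge-\|y_-\|_2$. With $Z\sim N(0,1)$, this gives

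$$\mathbb E\Psi\ge\zeta\sqrt{d-4}-\Big(n\,\mathbb E\big(\sqrt{1+\zeta^2}\,Z-r\big)_+^2\Big)^{1/2}.$$

For $t\ge0$ we have $\mathbb E(Z-t)_+^2\le\frac12e^{-t^2/2}$. Also $(1-\xi/4)^2/(1+\zeta^2)\ge1-3\xi/4$. So the quantity under the last root is at most

$$n\exp\Big(-\frac{1-3\xi/4}{\pi\delta^2}\Big)\le d\exp\Big(-\frac{\xi}{4\pi\delta^2}\Big)\le\frac{\zeta^2d}4,$$

provided $\delta_\xi$ is small. Thus $\mathbb E\Psi\to\infty$. Since Ψ is $\sqrt{1+\zeta^2}$-Lipschitz in the Gaussian data, a vector $b$ satisfying (7) exists with probability tending to one.

Let $\chi_i=1$ on wrong instances and $\chi_i=-1$ on correct ones. The vector $n^{-1}\sum_i\chi_iw_i'$ has law $N(0,I/n)$. Since $d\le n$, its norm is at most $1+o_{\mathbb P}(1)$. Consequently,

$$\frac1n\sum_i\chi_iF_i\ge-\delta r+2\varphi(\tau)-\zeta-o_{\mathbb P}(1)=\frac{\xi\mu}8-\big(\mu-2\varphi(\tau)\big)-o_{\mathbb P}(1).$$

As $\delta\to0$, we have $\tau\to0$ and $2\varphi(\tau)\to\mu$. For small $\delta_\xi$, the sum is therefore positive with probability tending to one.

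Let $P_i$ give probability $tF_i$ to the false class and $1-tF_i$ to the true class. By (7), these are probability vectors for small $t>0$. The columns of $P$ have entries $\frac12\pm s_i(\frac12-tF_i)$, so they lie in $V$. Hence $Y-P\in\Gamma$, and

$$R_{\rm s}(Y-P)-R_{\rm s}(\gamma^*)=-2t\sum_i\chi_iF_i<0 .$$

Proposition 4 completes the proof. ∎
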